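\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\proj}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A reverse S-inequality for Gaussian maxima.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that among the intersections of $n$ slabs with a given Gaussian measure, the centered cube gains measure fastest under dilation. Consequently, among all nonzero centered Gaussian vectors in $\R^n$, the variable $\max_i|X_i|$ divided by its mean is smallest in convex order when the coordinates are independent with equal variances. For intersections of $n$ half-spaces we prove the same dilation inequality with an explicit profile, which regular simplices attain in the limit $n\to\infty$. This yields a lower bound for Chevet's functional in terms of the expected maximum, with an asymptotically sharp second term.
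\end{abstract}

\maketitle

\section{Introduction}
The classical Gaussian comparison theorems describe the size of a maximum. A theorem of Chevet \cite{Chevet} also takes its fluctuations into account: once the linear part of $\max_i X_i$ is removed, the second moment of what remains is monotone in the increments of $X$. Gu\'edon and Souli \cite{GS} recently extended this theorem and asked whether the regular simplex is extremal for Chevet's functional under a constraint on the variances. In this article we drop that constraint and prescribe the size of the maximum instead. The question becomes: how concentrated can the maximum of $n$ Gaussian variables be? We answer it exactly for $\max_i|X_i|$, and asymptotically for Chevet's functional. Both answers come from one inequality for the Gaussian measure of the dilates of a polyhedron.

\subsection{Notations}
We write $\gamma$ for the standard Gaussian measure of the ambient Euclidean space, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $G$ for a standard Gaussian vector in $\R^n$. A slab is the region between two distinct parallel hyperplanes; it need not contain the origin. For $n\ge2$, the Gaussian vector associated with the regular simplex is given by
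\[
S_i=\sqrt{\tfrac{n}{n-1}}\,(G_i-\overline G),\qquad \overline G=\tfrac1n(G_1+\dots+G_n).
\]
For a centered Gaussian vector $X$ in $\R^n$, let $H_X$ be the span of its coordinates in $L^2$, and let
\[
R_X=\proj_{H_X^\perp}\big(\max_{1\le i\le n}X_i\big).
\]
Chevet's functional is $\E[R_X^2]$. For $b>0$ we set
\[
\Lambda_1(b)=\inf_{\xi\in\R}\e^{\xi^2/2}\,\Phi(b-\xi),\qquad \Lambda_2(b)=2\Phi(b)-1.
\]
Both functions are increasing bijections from $(0,\infty)$ onto $(0,1)$, see Section \ref{sub:model}, and we extend them to $[0,\infty]$ by continuity. We denote by $Z_{n,k}$ a positive random variable with distribution function $\Lambda_k^n$. Thus $Z_{n,2}$ has the law of $\max_i|G_i|$.

\subsection{Main results and organization of the paper}
The S-inequality of Lata{\l}a and Oleszkiewicz identifies the symmetric convex sets whose measure grows most slowly under dilation.

\begin{theorem}\cite{LO}\label{thm:LO}
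If $L$ is a closed convex set and $L=-L$, then $s\mapsto \Lambda_2^{-1}(\gamma(sL))/s$ is non-decreasing on $(0,\infty)$.
\end{theorem}

In the opposite direction, the order of magnitude is known for an intersection $L$ of $n$ half-spaces. Nazarov showed that its Gaussian surface area is $O(\sqrt{\log n})$, see \cite{KOS}. De, Nadimpalli and Servedio \cite{DNS} showed that the derivative of $\gamma(sL)$ at $s=1$ is $O(\log n)$ when $0\in L$. Related results are the anti-concentration inequalities of Chernozhukov, Chetverikov and Kato \cite{CCK} and the lower bound of Ding, Eldan and Zhai \cite{DEZ} for the variance of a maximum. These results do not identify an extremal configuration. Our main theorem is a reverse form of Theorem \ref{thm:LO}.

\begin{theorem}\label{thm:main}
Let $n,d\ge1$. Let $L\subset\R^d$ be an intersection of $n$ half-spaces and $k=1$, or an intersection of $n$ slabs and $k=2$. Then
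\[
s\longmapsto \frac1s\,\Lambda_k^{-1}\big(\gamma(sL)^{1/n}\big)
\]
is non-increasing on $(0,\infty)$. In particular, if $\gamma(L)=\Lambda_k(b)^n$ with $b>0$, then
\[
\gamma(sL)\le\Lambda_k(sb)^n\ \text{ for } s\ge1,\qquad
\gamma(sL)\ge\Lambda_k(sb)^n\ \text{ for } 0<s\le1.
\]
For $k=2$, the cube $[-b,b]^n$ gives equality for every $s$.
\end{theorem}

In probabilistic terms, the theorem compares Gaussian maxima with arbitrary covariances to the variables $Z_{n,k}$.

\begin{corollary}\label{cor:convex}
Let $X$ be a nonzero centered Gaussian vector in $\R^n$. Let $W=\max(0,X_1,\dots,X_n)$ and $Z=Z_{n,1}$, or $W=\max_i|X_i|$ and $Z=\max_i|G_i|$. Then for every $p>0$ and every convex $\phi:[0,\infty)\to\R$,
\[
\E\,\phi\Big(\frac{W^p}{\E W^p}\Big)\ge \E\,\phi\Big(\frac{Z^p}{\E Z^p}\Big).
\]
In particular $\|W\|_q/\|W\|_p\ge\|Z\|_q/\|Z\|_p$ for $0<p\le q<\infty$, and
\[
\frac{\Var(\max_i|X_i|)}{(\E\max_i|X_i|)^2}\ \ge\ \frac{\Var(\max_i|G_i|)}{(\E\max_i|G_i|)^2}.
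\]
\end{corollary}

For unit variances, the inequality of Khatri \cite{Khatri} and \v{S}id\'ak \cite{Sidak} gives $\PP(\max_i|X_i|\le s)\ge\Lambda_2(s)^n$. This is the part of Theorem \ref{thm:main} that compares $s$ with $+\infty$, see Remark \ref{rem:limits}. The theorem compares any two thresholds.

In the one-sided case the regular simplex is asymptotically extremal.

\begin{theorem}\label{thm:simplex}
\begin{enumerate}[(a)]
\item For every $b>0$, $\PP(\max_{i\le n} S_i\le b)^{1/n}\to\Lambda_1(b)$ as $n\to\infty$.
\item Let $\delta_n=\Var(Z_{n,1})/(\E Z_{n,1})^2$. Every centered Gaussian vector $X$ in $\R^n$ satisfies
\[
\E[R_X^2]\ge(1+\delta_n)\big(\E\max_{1\le i\le n}X_i\big)^2 .
\]
Moreover, as $n\to\infty$,
\[
\delta_n\sim\frac{\pi^2}{24\log^2n}\sim\frac{\E[R_S^2]}{(\E\max_i S_i)^2}-1 .
\]
\end{enumerate}
\end{theorem}

We do not prove that the regular simplex is extremal for fixed $n$, and we leave this as a conjecture.

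\begin{conjecture}
For $k=1$ and $n\ge2$, the two inequalities of Theorem \ref{thm:main} remain true when the function $\Lambda_1^n$ is replaced, in the hypothesis and the conclusion, by the distribution function of $\max_iS_i$.
\end{conjecture}

Mulgund recently proved the simplex mean width conjecture \cite{M1}, and then that $\max_iS_i$ is stochastically largest among maxima of $n$ standard normal variables that are jointly Gaussian \cite{M2}. The conjecture would strengthen the latter result in the way that Theorem \ref{thm:main} strengthens the bound of Khatri and \v{S}id\'ak.

Theorem \ref{thm:main} is proved in Section \ref{sec:proof} by induction on $n$, passing from a polyhedron to its facets. The statement carried by the induction involves the first two derivatives of the measure under dilation. Since the facets are in arbitrary position, we first remove all linear terms, as Chevet's projection does. The use of an exponential tilt to center a convex set is borrowed from recent work around the Gaussian correlation inequality for centered sets \cite{NT}; see in particular \cite{M1,AG}. Corollary \ref{cor:convex} and Theorem \ref{thm:simplex} are proved in Section \ref{sec:appl}.

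\section{The dilation theorem via a variation formula}\label{sec:proof}
Fix $k\in\{1,2\}$. Let $\cP_n$ be the class of polyhedra
\[
L=\{x\in\R^n:\ \langle x,u_j\rangle\le\beta_j,\ 1\le j\le kn\},
\]
where $u_1,\dots,u_n$ are linearly independent unit vectors and, if $k=2$, $u_{n+i}=-u_i$ and $\beta_i+\beta_{n+i}>0$. The class $\cP_0$ consists of a point. We regard the facet $L_j$ with normal $u_j$ as a subset of its hyperplane, with origin at $\beta_ju_j$. Then $L_j\in\cP_{n-1}$.

\subsection{Three functionals.}
For $L\in\cP_n$, let $\E_L$ denote expectation for $\gamma$ conditioned on $L$, and let $m$ and $C$ be the mean and the covariance matrix of this measure. Let $Q$ be the projection of $|x|^2$ onto the orthogonal complement of the affine functions in the corresponding space $L^2$. Define
\begin{gather*}
U(L)=\log\gamma(L)+\tfrac12|m|^2,\qquad T(L)=n-\tr C,\\
K(L)=2\tr C-\E_L[Q^2].
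\end{gather*}
All three vanish for $n=0$, and they are smooth functions of $\beta$.

\begin{lemma}\label{lem:path}
Let $L\in\cP_n$, $P=L-m$ and
\[
u(\theta)=\min_{\xi\in\R^n}\log\int_{\e^\theta P}\e^{\langle\xi,x\rangle}\,d\gamma(x),\qquad\theta\in\R .
\]
Then $u$ is smooth and $u\le0$. There are translates $L(\theta)$ of $\e^\theta P$, with $L(0)=L$, such that
\[
u(\theta)=U(L(\theta)),\qquad u'(\theta)=T(L(\theta)),\qquad u''(\theta)=-K(L(\theta)).
\]
\end{lemma}

\begin{proof}
The choice $\xi=0$ gives $u\le0$. The function being minimized has a positive definite Hessian, and it is coercive because $0$ is interior to $P$. Its minimizer $\xi(\theta)$ is therefore smooth, and is characterized by the fact that the measure $\e^{\langle\xi,x\rangle}d\gamma$ on $\e^\theta P$ has barycenter $0$. Equivalently, $L(\theta)=\e^\theta P-\xi(\theta)$ has conditional mean $-\xi(\theta)$. This gives $L(0)=L$ and $u=U(L(\theta))$.

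Pull the normalized measure back to $P$. Its density $p_\theta$ is the exponential of $-\e^{2\theta}|x|^2/2$ plus an affine function. Differentiating the integral over $P$, the derivative of the minimizer does not contribute, and
\[
u'=n-\int_P\e^{2\theta}|x|^2p_\theta\,dx=T(L(\theta)).
\]
The function $\partial_\theta\log p_\theta$ equals $-\e^{2\theta}|x|^2$ plus an affine function. It is orthogonal to the affine functions, since the mass and the mean of $p_\theta$ are constant. Hence it is the pull-back of $-Q$, and $u''=-2\tr C+\E_{L(\theta)}[Q^2]$.
\end{proof}

\subsection{The variation formula.}
Let $n\ge1$. We write $\E_j$ for expectation with respect to the normalized Gaussian density on the facet $L_j\subset\R^n$, and set
\begin{gather*}
q_j=\partial_{\beta_j}\log\gamma(L)>0,\qquad h_j=\beta_j-\langle m,u_j\rangle>0,\qquad \eta_j=q_jh_j,\\
m_j=\E_j[x],\qquad \omega_j=\E_j[Q].
\end{gather*}
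Note that $|m_j-m|\ge h_j$. A dot denotes the derivative $\sum_jh_j\partial_{\beta_j}$, which corresponds to dilating $L$ about $m$.

\begin{proposition}\label{prop:variation}
One has $\sum_j\eta_j=T(L)$ and $\sum_j\eta_j\omega_j=K(L)$. Moreover, let $y>0$, $c\in\R$ and
\begin{equation}\label{eq:a}
a=2+\frac{c(1-y)}{2y},\qquad F=K+aT+cU .
\end{equation}
Then, with $A=a+c-c\log\sqrt{2\pi}$,
\begin{multline}\label{eq:variation}
\dot F(L)\le\sum_j\eta_j\Big(F(L_j)-F(L)-\omega_j^2-c\log\eta_j\\
+c\Big(\log h_j-\frac{|m_j-m|^2}{2y}\Big)+A\Big),
\end{multline}
with equality when $n=1$.
\end{proposition}

\begin{proof}
For a polynomial $g$, the divergence theorem gives
\[
\sum_j\eta_j\E_j[g]=\E_L\big[(n-\langle x-m,x\rangle)g+\langle x-m,\nabla g\rangle\big].
\]
For $g=1$ the right side is $T$. For $g=Q$ it is $-\E_L[Q^2]+2\tr C=K$, because $\langle x-m,x\rangle-Q$ is affine and $\nabla Q-2x$ is constant.

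For a fixed polynomial $g$ we also have $\partial_{\beta_j}\E_L[g]=q_j(\E_j[g]-\E_L[g])$. Denoting by $C_j$ the covariance matrix on $L_j$, we obtain
\begin{align*}
\partial_{\beta_j}U&=q_j\big(1+\langle m,m_j-m\rangle\big),\\
\partial_{\beta_j}\tr C&=q_j\big(\tr C_j+|m_j-m|^2-\tr C\big),\\
\partial_{\beta_j}\E_L[Q^2]&=q_j\big(\E_j[Q^2]-\E_L[Q^2]\big).
\end{align*}
In the last line we used that $\partial_{\beta_j}Q$ is affine, hence orthogonal to $Q$.

In its hyperplane, $L_j$ has Gaussian measure $\sqrt{2\pi}\,\e^{\beta_j^2/2}q_j\gamma(L)$, and its mean has squared norm $|m_j|^2-\beta_j^2$. Therefore
\[
U(L_j)-U(L)=\log(\sqrt{2\pi}\,q_j)+\langle m,m_j-m\rangle+\tfrac12|m_j-m|^2 .
\]
Let $Q_j$ be the function $Q$ of the polyhedron $L_j$. On $L_j$, the difference $Q-Q_j$ is affine with mean $\omega_j$. Thus $\E_j[Q^2]\ge\E_j[Q_j^2]+\omega_j^2$, with equality if $L_j$ is a point. Altogether,
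\begin{align*}
\partial_{\beta_j}U&=q_j\big(U(L_j)-U(L)+1-\tfrac12|m_j-m|^2-\log(\sqrt{2\pi}\,q_j)\big),\\
\partial_{\beta_j}T&=q_j\big(T(L_j)-T(L)+1-|m_j-m|^2\big),\\
\partial_{\beta_j}K&\le q_j\big(K(L_j)-K(L)+2|m_j-m|^2-\omega_j^2\big).
\end{align*}
Since $2-a-c/2=-c/(2y)$ and $q_j=\eta_j/h_j$, this proves \eqref{eq:variation}.
\end{proof}

\subsection{The one-dimensional model.}\label{sub:model}
From now on $b=\e^\tau$ and $y=b^2$, and a prime denotes $d/d\tau$. Let $I_\tau\in\cP_1$ be the interval whose conditional mean is at distance $b$ from each of its $k$ endpoints.

For $k=2$, $I_\tau=[-b,b]$. For $k=1$, $I_\tau=(-\infty,z]$, where $b=z+q$ and $q=\varphi(z)/\Phi(z)$. These are the paths of Lemma \ref{lem:path} for $P=[-1,1]$ and $P=(-\infty,1]$. Hence
\[
\ell:=\log\Lambda_k(b)=U(I_\tau),\qquad t:=\ell'=T(I_\tau),\qquad \kappa:=-t'=K(I_\tau).
\]
We also put
\[
v=1-t,\qquad V=2v-\kappa,\qquad \omega=\frac\kappa t,\qquad
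\rho=\begin{cases}v&\text{if }k=1,\\ 1&\text{if }k=2.\end{cases}
\]
Thus $v$ is the variance on $I_\tau$, $V=\E_{I_\tau}[Q^2]>0$, and $0<t<1$.

For $k=2$, Proposition \ref{prop:variation} gives $\omega=Q(b)=y-v$. For $k=1$ it gives $t=qb$. In that case $dq/dz=-t$ and $db/dz=v$, so $t'=t-yt/v$. In both cases,
\begin{equation}\label{eq:omega}
\omega=\frac{y-v}{\rho}\qquad\text{and}\qquad\dot\tau=\rho .
\end{equation}

We will need the behavior at both ends. After scaling by $b$, the measure on $I_\tau$ has density proportional to $\e^{-yx^2/2}$ on $[-1,1]$ or, up to an isometry, to $\e^{-\lambda x-yx^2/2}$ on $[0,\infty)$, with $\lambda$ chosen so that the mean is $1$. It follows that $v/y$ and $V/y^2$ are smooth functions of $y\in[0,\infty)$. Their values at $0$ are those of the uniform and exponential laws. Using also $(v/y)'=-V/y$, we find that as $\tau\to-\infty$,
\begin{equation}\label{eq:small}
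\begin{aligned}
&v\sim y, && y-v\sim2y^2, && V\sim4y^2 &&(k=1),\\
&v\sim y/3, && y-v\sim2y/3, && V\sim4y^2/45 &&(k=2),
\end{aligned}
\end{equation}
and $V'\sim4V$. Since $(\tau-\ell)'=v$, the function $\tau-\ell$ is bounded near $-\infty$. As $\tau\to+\infty$, we have $\ell\to0$, $t\to0$ and $\omega\sim y$.

\begin{lemma}\label{lem:omega}
The function $v/y$ is decreasing, and $\omega$, $\omega'$, $\omega''$ are positive. Moreover $\omega'=O(y)$ as $\tau\to+\infty$.
\end{lemma}

\begin{proof}
We have $(v/y)'=-V/y<0$, so $v<y$ by \eqref{eq:small}. Hence $\omega>0$ and $\kappa>0$.

If $k=2$, then $\omega'=2y-\kappa=2\omega+V$ lies in $(0,2y)$, and $\omega''=4y-t(\omega'-\omega^2)>0$.

If $k=1$, let $\sigma=V/v=2+\omega-\omega/v$, which lies in $(0,2)$. Then $v'/v=2-\sigma$ and $\omega'=(1+\omega)\sigma$, so it suffices to prove $\sigma'>0$. Differentiation gives
\[
\sigma'=\Theta(\omega,\sigma):=(1+\omega)\sigma-(2+\omega-\sigma)\Big(\frac\sigma\omega+2\sigma-2\Big),
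\]
and $\partial_\omega\Theta=(2-\sigma)(1+\sigma/\omega^2)>0$. So $\sigma''>0$ at any zero of $\sigma'$, and once $\sigma'$ is positive it remains so. It is positive at arbitrarily negative points, because $\sigma>0$ and $\sigma\to0$ at $-\infty$.
\end{proof}

The quantity $D=2y+\omega(y-1)$ is positive. This is clear for $y\ge1$, and for $y\le1$ it follows from $tD=2(y-v)+(1-y)V$. We now choose
\begin{equation}\label{eq:c}
c=c(\tau)=\frac{2y(\omega^2+2\omega-\omega')}{D}=\frac{2yV'}{2(y-v)+(1-y)V},
\end{equation}
and define $a=a(\tau)$ and $F=F_\tau$ by \eqref{eq:a}. The reason for this choice is that the operator
\[
\mathcal Lw=-w''+aw'+cw
\]
annihilates both $y-1$ and $t$. The first property is \eqref{eq:a}. Since $t'=-\omega t$, the second one reads
\begin{equation}\label{eq:riccati}
\frac c\omega-a=\omega-\frac{\omega'}\omega,
\end{equation}
which is equivalent to \eqref{eq:c}.

\begin{lemma}\label{lem:c}
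One has $0<c<2\omega'$, $c'>0$ and
\begin{equation}\label{eq:cprime}
\frac{c'}\omega-a'=\frac{2\omega'-c}{\rho}.
\end{equation}
Moreover $V/c$ is bounded near $-\infty$ and tends to $0$ at $+\infty$.
\end{lemma}

\begin{proof}
Let $g(\theta,\tau)=F_\tau(I_\theta)=\kappa(\theta)+a(\tau)t(\theta)+c(\tau)\ell(\theta)$. On the diagonal $\theta=\tau$ we have $\partial_\theta g=\mathcal Lt=0$. Differentiating this along the diagonal gives $\partial_\theta^2g=t(\omega a'-c')$ there. On the other hand, by \eqref{eq:omega}, the equality case of \eqref{eq:variation} is
\begin{equation}\label{eq:model}
\frac{\rho(\theta)}{t(\theta)}\,\partial_\theta g=-g-\omega(\theta)^2-c\log\frac{t(\theta)}k+c\Big(\theta-\frac{\e^{2\theta}}{2y}\Big)+A,
\end{equation}
where $c$, $y$ and $A$ are taken at $\tau$. Its derivative in $\theta$ at $\theta=\tau$ is $\rho(\omega a'-c')=-2\omega\omega'+c\omega$. This is \eqref{eq:cprime}.

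Substituting $a'=c'(1-y)/(2y)-c/y$ in \eqref{eq:cprime}, we get
\[
\frac D{2y}\,c'=\omega\Big(\frac1\rho+\frac1y\Big)(\bar c-c),\qquad\text{where}\quad \bar c=\frac{2\omega'}{1+\rho/y}.
\]
By Lemma \ref{lem:omega}, $\bar c\,'>0$. Thus $\bar c-c$ has a positive derivative at each of its zeros. By \eqref{eq:small} and \eqref{eq:c}, at $-\infty$ we have $c\sim4y$ if $k=1$ and $c\sim8y^2/15$ if $k=2$. So $c'$, and with it $\bar c-c$, is positive at arbitrarily negative points. Both are therefore positive everywhere, and $0<c<\bar c<2\omega'$. The same equivalents show that $V/c$ is bounded near $-\infty$. Finally $V<2$, and $c\sim2y$ at $+\infty$.
\end{proof}

\subsection{An inequality of second order.}
For $L\in\cP_n$ and $\tau\in\R$, define the excess
\[
e(L,\tau)=\frac{F_\tau(L)-nF_\tau(I_\tau)}{c}=\frac{K-n\kappa+a(T-nt)}{c}+U-n\ell .
\]
Here and below $U,T,K$ are evaluated at $L$, and the functions of the model at $\tau$. The statement that we prove by induction is the following.

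\begin{proposition}\label{prop:second}
For all $n\ge0$, $L\in\cP_n$ and $\tau\in\R$, one has $e(L,\tau)\le0$.
\end{proposition}

We need a rough bound on the excess, and a way to integrate any such bound.

\begin{lemma}\label{lem:bound}
For each $n\ge1$, the function $e$ is bounded above on $\cP_n\times\R$, and $\limsup_{\tau\to+\infty}\sup_Le(L,\tau)\le0$.
\end{lemma}

\begin{proof}
By \eqref{eq:a},
\[
F_\tau(L)=2n-\E_L[Q^2]+c\Big(U-\frac T2+\frac T{2y}\Big).
\]
The entropy of $\gamma$ conditioned on $L$ is $U-T/2+\frac n2\log(2\pi\e)$. Gaussian laws maximize entropy for a given covariance, so $U-T/2\le\frac n2\log\bar v$, where $\bar v=\tr C/n$. Also $\bar v<1$, since $T=\sum_j\eta_j>0$. Therefore
\[
\frac{e(L,\tau)}n\le\frac12\log\bar v+\frac{v-\bar v}{2y}+\frac Vc-\ell+\frac t2 .
\]
The sum of the first two terms is at most $1/(2y)$, which settles the behavior at $+\infty$. It is also at most $\tau+1/2$, because $\log\bar v-\bar v/y\le\log y$ and $v<y$. Since $\tau-\ell$ and $V/c$ are bounded near $-\infty$, the lemma follows.
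\end{proof}

\begin{lemma}\label{lem:integrate}
Let $L\in\cP_n$ and $\tau,B\in\R$. Suppose that $e(\tilde L,\theta)\le B$ for all $\theta\ge\tau$ and all $\tilde L\in\cP_n$ with the same normals as $L$. Then
\[
T-nt+\omega\,(U-n\ell-B)\le0 .
\]
\end{lemma}

\begin{proof}
With $u$ as in Lemma \ref{lem:path}, let $w(\theta)=u(\theta-\tau)-n\ell(\theta)-B$. On $[\tau,\infty)$ this function is bounded above, and
\[
\mathcal Lw(\theta)=c(\theta)\big(e(L(\theta-\tau),\theta)-B\big)\le0 .
\]
The function $\zeta=(y-1)/t$ tends to $+\infty$ and has derivative $D/t>0$, so we may write $w=t\,g(\zeta)$. As $\mathcal L$ annihilates $t$ and $t\zeta$, we have $\mathcal Lw=-t(\zeta')^2\,d^2g/d\zeta^2$. Hence $g$ is convex on a half-line. Moreover $g(\zeta)/\zeta=w/(y-1)$ has a non-positive upper limit at $+\infty$. So $g$ is non-increasing, which means that $w'+\omega w\le0$. Evaluate this at $\tau$.
\end{proof}

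\begin{proof}[Proof of Proposition \ref{prop:second}]
The case $n=0$ is trivial. Let $n\ge1$ and assume the result for $n-1$.

\emph{Step 1: the induction hypothesis.} In \eqref{eq:variation}, we use $F_\tau(L_j)\le(n-1)F_\tau(I_\tau)$ and
\[
\log h_j-\frac{|m_j-m|^2}{2y}\le\log h_j-\frac{h_j^2}{2y}\le\tau-\frac12 .
\]
Equation \eqref{eq:model} at $\theta=\tau$ says that
\[
c(\tau-\tfrac12)+A=F_\tau(I_\tau)+\omega^2+c\log(t/k).
\]
Since $c>0$, we obtain, with $e=e(L,\tau)$,
\[
\dot F_\tau(L)\le\sum_{j=1}^{kn}\eta_j\Big(-ce-(\omega_j^2-\omega^2)-c\log\frac{k\eta_j}t\Big).
\]
Now $\omega_j^2-\omega^2\ge2\omega(\omega_j-\omega)$ and $\eta_j\log(k\eta_j/t)\ge\eta_j-t/k$. The two identities of Proposition \ref{prop:variation} then give, for all $L$ and $\tau$,
\begin{equation}\label{eq:key}
\dot F_\tau(L)\le-ceT-2\omega(K-\omega T)-c(T-nt).
\end{equation}

\emph{Step 2: an almost maximal excess.} Suppose that $e(L_0,\tau_0)>\alpha>0$ for some $L_0$ and $\tau_0$. In the rest of the proof all polyhedra have the normals of $L_0$, and are parametrized by $\beta$. Let
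\[
\Pi(\beta)=\log(1+|\beta|^2)+\sum_{i=1}^n\log\Big(1+\frac1{\beta_i+\beta_{n+i}}\Big),
\]
the sum being omitted if $k=1$. This function is non-negative and has compact sublevel sets.

We claim that $\dot\Pi$ is bounded. If $x_0$ is a vertex of $L$, the divergence theorem gives $\E_L\langle x-x_0,x\rangle\le n$. Hence $|m|\le|x_0|+\sqrt n$, and so $h_j=O(1+|\beta|)$. This bounds the derivative of the first term. For the sum, use $h_i+h_{n+i}=\beta_i+\beta_{n+i}$.

Fix $\varepsilon\in(0,\alpha)$ such that $e(L_0,\tau_0)+\varepsilon\ell(\tau_0)>\alpha$. Recall that $\ell$ is negative and increasing, and tends to $-\infty$ at $-\infty$. By Lemma \ref{lem:bound}, for all small $\delta>0$ the function
\[
e(L,\tau)+\varepsilon\ell(\tau)-\delta\,\Pi(\beta)
\]
attains its maximum at a point $(L,\tau)$ where $e>\alpha$, and $\tau$ stays in a compact interval independent of $\delta$. We work at this point, and $o(1)$ refers to $\delta\to0$. The first order conditions give
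\begin{equation}\label{eq:first}
\dot F_\tau(L)=c\,\delta\,\dot\Pi=o(1),\qquad\partial_\tau e=-\varepsilon t .
\end{equation}
Let $M$ be the supremum of $e+\varepsilon\ell$. Then $e(L,\tau)+\varepsilon\ell(\tau)=M+o(1)$. As $\ell$ is increasing, Lemma \ref{lem:integrate} applies with $B=M-\varepsilon\ell(\tau)=e+o(1)$. Setting
\[
\Delta=T-nt,\qquad w=U-n\ell-e,
\]
we get
\begin{equation}\label{eq:w}
w\le-\Delta/\omega+o(1).
\end{equation}

\emph{Step 3: the contradiction.} By the definition of $e$, $K-n\kappa=-a\Delta-cw$. Since $\kappa=\omega t$, it follows from \eqref{eq:w} and \eqref{eq:riccati} that
\[
K-\omega T\ge\Big(\frac c\omega-a-\omega\Big)\Delta+o(1)=-\frac{\omega'}\omega\,\Delta+o(1).
\]
Inserting this in \eqref{eq:key} and using \eqref{eq:first}, we find
\begin{equation}\label{eq:lower}
ceT\le(2\omega'-c)\Delta+o(1).
\end{equation}
The left side is positive and $2\omega'-c>0$. In particular $\Delta\ge o(1)$, that is, $T\ge nt+o(1)$.

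Next we differentiate $ce=K-n\kappa+a(T-nt)+c(U-n\ell)$ in $\tau$, with $L$ fixed. As $\kappa'+at'+c\ell'=\mathcal Lt=0$, the result is $c\,\partial_\tau e=a'\Delta+c'w$. Since $c'>0$, we deduce from \eqref{eq:first}, \eqref{eq:w} and \eqref{eq:cprime} that
\[
-\varepsilon ct\le\Big(a'-\frac{c'}\omega\Big)\Delta+o(1)=-\frac{2\omega'-c}\rho\,\Delta+o(1).
\]
As $\rho\le1$, this gives $(2\omega'-c)\Delta\le\varepsilon ct+o(1)$. With \eqref{eq:lower} we conclude that $\alpha nct\le\varepsilon ct+o(1)$. This is impossible for small $\delta$, because $\varepsilon<\alpha$ and $ct$ is bounded away from $0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let first $L\in\cP_n$, and choose $\tau$ such that $\log\gamma(L)=n\ell(\tau)$. Then $U-n\ell=|m|^2/2\ge0$. By Proposition \ref{prop:second}, Lemma \ref{lem:integrate} applies with $B=0$, and it gives $T\le nt$. Hence
\[
\frac d{dr}\Big|_{r=0}\log\gamma(\e^rL)=n-\E_L|x|^2=T-|m|^2\le n\ell'(\tau).
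\]
Define $\tau(r)$ by $\log\gamma(\e^rL)=n\ell(\tau(r))$. Applied to every dilate of $L$, the last inequality says that $d\tau/dr\le1$. So $\e^{\tau(r)-r}$ is non-increasing, which is the theorem for $L$.

For a general $L$, we have $\gamma(sL)=\PP(X\in sJ)$, where $X$ is a centered Gaussian vector in $\R^n$ with unit variances, and $J$ is a product of $n$ half-lines if $k=1$, or of $n$ bounded intervals if $k=2$. Take $G$ independent of $X$. The vector $X+\varepsilon G$ is nondegenerate, so $\PP(X+\varepsilon G\in sJ)=\gamma(sL_\varepsilon)$ for some $L_\varepsilon\in\cP_n$. Almost surely $X$ is not on the boundary of $sJ$, so this probability converges to $\gamma(sL)$ as $\varepsilon\to0$. Monotonicity passes to the limit. \qed

\begin{remark}\label{rem:limits}
As $b\to\infty$ we have
\begin{equation}\label{eq:tail}
1-\Lambda_k(b)\sim k\,(1-\Phi(b)).
\end{equation}
For $k=1$ this follows from $\ell=\log\Phi(z)+q^2/2$ and $b=z+q$, since $zq\to0$ and $q^2=o(1-\Phi(z))$. We record two consequences.

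First, let $L=\{\max_i|\langle x,u_i\rangle|\le1\}$ with unit vectors $u_i$. Then $\log(1-\gamma(sL))\sim-s^2/2$, so the function in Theorem \ref{thm:main} tends to $1$ at infinity. It is thus at least $1$, and we recover $\gamma(sL)\ge\Lambda_2(s)^n$.

Second, fix $p\in(0,1)$, and let $n\to\infty$ with $n\ell(\tau)=\log p$. By l'H\^opital's rule and \eqref{eq:tail}, $t/|\ell|\sim\omega\sim2\log n$. So every intersection $L$ of $n$ half-spaces with $\gamma(L)=p$ satisfies
\[
\frac d{ds}\Big|_{s=1}\gamma(sL)\le npt=(2+o(1))\,p\log(1/p)\,\log n .
\]
The cube of dimension $\lfloor n/2\rfloor$ shows that the constant $2$ is optimal.
\end{remark}

\section{Proofs of Corollary \ref{cor:convex} and Theorem \ref{thm:simplex}}\label{sec:appl}

\subsection{Proof of Corollary \ref{cor:convex}}
This is the classical passage from the star order to the Lorenz order, see \cite{SS}. For $s>0$ we have $\PP(W\le s)=\gamma(sL)$, with $L$ as in Theorem \ref{thm:main}. (A coordinate of $X$ that vanishes can be replaced by a copy of one that does not.) Thus $\PP(W\le s)=\PP(Z\le\psi(s))$, where $\psi$ is continuous and non-decreasing, and $\psi(s)/s$ is non-increasing.

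Let $g(x)=\inf\{s>0:\psi(s)\ge x\}$. Then $W$ has the law of $g(Z)$. If $\lambda\ge1$ and $\psi(s)\ge\lambda x$, then $\psi(s/\lambda)\ge x$. Hence $g(x)/x$ is non-decreasing.

Scale $X$ so that $\E W^p=\E Z^p$. There is then $x_0>0$ such that $g(x)\le x$ for $x<x_0$ and $g(x)\ge x$ for $x>x_0$. For a convex function $\phi$ with right derivative $\phi'_+$,
\[
\phi(g(x)^p)-\phi(x^p)\ge\phi_+'(x^p)\,(g(x)^p-x^p)\ge\phi_+'(x_0^p)\,(g(x)^p-x^p).
\]
Taking expectations at $x=Z$ gives $\E\phi(W^p)\ge\E\phi(Z^p)$, which is the first claim after rescaling the argument of $\phi$. The others follow with $\phi(x)=x^{q/p}$. \qed

\subsection{Proof of Theorem \ref{thm:simplex}}
(a) Let $\xi$ be the minimizer in the definition of $\Lambda_1(b)$. The function
\[
f(x)=\Lambda_1(b)^{-1}\e^{\xi x}\varphi(x)\mathbf 1_{\{x\le b\}}
\]
is a bounded probability density with mean $0$ and variance $v$. The vector $(G_i-\overline G)_i$ is a standard Gaussian vector of the hyperplane $\sum_ix_i=0$, on which the exponential factors cancel. Therefore
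\[
\PP\big(\max_i(G_i-\overline G)\le b\big)=\Lambda_1(b)^n\,\frac{f^{*n}(0)}{\varphi^{*n}(0)} .
\]
By the local central limit theorem for bounded densities, the last ratio tends to $v^{-1/2}$. Take $n$-th roots. By monotonicity in $b$ and continuity of $\Lambda_1$, the factor $\sqrt{n/(n-1)}$ in the definition of $S$ does not change the limit.

(b) We first recall the form of the projection, following \cite[Lemma 2.1]{GS}. Let $f_\lambda(x)=\lambda^{-1}\log\sum_i\e^{\lambda x_i}$. By Gaussian integration by parts, $f_\lambda(X)-\sum_iX_i\,\E[\partial_if_\lambda(X)]$ is orthogonal to $H_X$. The coefficients $\E[\partial_if_\lambda(X)]$ are non-negative and add up to $1$. Letting $\lambda\to\infty$, we see that $Y=\proj_{H_X}(\max_iX_i)$ is a convex combination of the $X_i$. Hence
\[
R_X=\max_i(X_i-Y)\ge0\qquad\text{and}\qquad\E R_X=\E\max_iX_i .
\]
If $R_X=0$ there is nothing to prove. Otherwise the inequality is Corollary \ref{cor:convex} for the vector $(X_i-Y)_i$, with $p=1$ and $q=2$.

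The variable $Z_{n,1}$ is the maximum of $n$ independent variables with distribution function $\Lambda_1$. By \eqref{eq:tail}, there are $d_n\sim\sqrt{2\log n}$ such that both
\[
\sqrt{2\log n}\,(Z_{n,1}-d_n)\qquad\text{and}\qquad\sqrt{2\log n}\,(\max_iG_i-d_n)
\]
converge in law to the standard Gumbel distribution, whose variance is $\pi^2/6$. For maxima of independent copies of a square integrable variable, such a convergence implies that of the first two moments \cite{Pickands}. So both maxima have a mean equivalent to $\sqrt{2\log n}$ and a variance equivalent to $\pi^2/(12\log n)$. This gives the equivalent of $\delta_n$.

Finally, by symmetry $\proj_{H_S}(\max_iS_i)=\frac1n\sum_iS_i=0$, so $R_S=\max_iS_i$. As $\overline G$ is independent of $S$,
\[
\frac{\E[R_S^2]}{(\E\max_iS_i)^2}-1=\frac{\Var(\max_iG_i)-1/n}{(\E\max_iG_i)^2}\sim\frac{\pi^2}{24\log^2n}.
\]
This concludes the proof. \qed

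\end{document}
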